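\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A sharp threshold for computing quasi-solutions\\ of quasiconvex equilibrium problems from inexact data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extragradient algorithm of Yen and Muu approximates a $\rho$-quasi-solution of a semistrictly quasiconvex equilibrium problem that has a Minty solution. We ask how large $\rho$ can be when the bifunction is available to any requested positive tolerance, but not exactly. For Lipschitz problems on compact convex subsets of $\R^n$ that are also $L$-weakly convex in the second variable, the threshold is $\rho=1/L$. If $\rho L\le1$, then $O(n\log(1/\eps))$ oracle queries give accuracy $\eps$. If $\rho L>1$ and $n\ge24$, every randomized algorithm needs $(1/\eps)^{\Omega(n)}$ queries for small $\eps$. This remains true for strongly quasiconvex problems, when no lower bound on the modulus is given. For fixed Lipschitz bounds, at least $L$ times the diameter, the cost changes from linear to exponential in $n$ at an accuracy of order $(1-1/(\rho L))^{3/2}$. Without semistrictness the exponent $3/2$ becomes $1$, even for exact data.

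\medskip\noindent\textbf{Keywords} Equilibria $\cdot$ Quasiconvexity $\cdot$ Quasi-solution $\cdot$ Minty problem $\cdot$ Oracle complexity

\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 90C26 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Let $C\subset\R^n$ be nonempty, compact and convex, and let $f:C\times\R^n\to\R$ satisfy $f(x,x)=0$ on $C$. The equilibrium problem is
\[
\text{find } x^*\in C:\quad f(x^*,y)\ge0\quad\forall y\in C. \tag{EP}
\]
We call the functions $f(x,\cdot)$ the sections of $f$. By a theorem of Fan \cite{Fan}, (EP) is solvable when $f$ is continuous and its sections are quasiconvex. A \emph{$\rho$-quasi-solution} is a solution of
\[
\text{find } x^*\in C:\quad f(x^*,y)+\frac1{2\rho}\|y-x^*\|^2\ge0\quad\forall y\in C. \tag{REP}
\]
The two problems are equivalent for convex sections. For quasiconvex sections (REP) is only a relaxation, which tightens as $\rho$ grows and becomes (EP) at $\rho=\infty$.

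Methods for quasiconvex problems usually rely on some form of monotonicity, see \cite{DP,IL,YM20} and the survey \cite{GLM}. For convex problems it can be replaced by the assumption that the Minty problem
\[
\text{find } z^*\in C:\quad f(y,z^*)\le0\quad\forall y\in C \tag{DEP}
\]
is solvable, see e.g.\ \cite{DHF}. Yen and Muu \cite{YM} carried this over to semistrictly quasiconvex sections. Their algorithm combines a proximal step, a linesearch and an exact normal-subgradient. For any finite $\rho$, a subsequence of its iterates tends to a $\rho$-quasi-solution, and for strongly quasiconvex sections the iterates tend to the solution. They note that weak regularization gives approximate solutions of (EP). They also single out a class of $L$-weakly convex sections, for which the proximal subproblem is strongly convex when $\rho<1/L$.

These results give no bound on the work required. For Lipschitz variational inequalities with a Minty solution, Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} obtained running time polynomial in $n$ and $\log(1/\eps)$ by combining an extragradient step with cutting planes. They also proved exponential lower bounds for finding a Minty solution itself, or a global minimizer, by hiding a small well in an objective function $\varphi$. Such a well is exposed by any one section of $f(x,y)=\varphi(y)-\varphi(x)$, so that bound does not apply to methods that can minimize over whole sections. Without a Minty solution, exponential query bounds are known for Brouwer fixed points \cite{HPV,Bab,Rub} and for min-max problems \cite{BCCH}. We know of no earlier lower bound for quasi-solutions under the hypotheses of \cite{YM}.

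In this paper we show that $1/L$ is an exact barrier once the data carry errors, however small, even if all subproblems are solved free of charge. Our oracle returns a whole section to a positive tolerance chosen by the algorithm. Rescale so that $L=1$ and $C$ has diameter at most $1$. Let $G\ge M\ge1$ be Lipschitz bounds for $f$ in its first and second variables, and put
\begin{equation}\label{tau}
\tau=\max\{0,\,1-1/\rho\}.
\end{equation}
Suppose that (DEP) is solvable and that the sections are $1$-weakly convex on $\R^n$. We prove the following bounds for solving (REP) to accuracy $\eps$. In the last column $n\ge24$, and the algorithm may be randomized.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Sections & $O(n\log(2G/\eps))$ queries suffice & $2^{n}$ queries do not suffice\\
\hline
quasiconvex & $\eps\ge2\tau$ & $\eps\le2^{-58}\tau$\\
semistrictly quasiconvex & $\eps\ge\min\{2\tau,\,2^{16}GM\tau^{3/2}\}$ & $\eps\le2^{-58}\min\{\tau,\,G\tau^{3/2}\}$\\
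\hline
\end{tabular}
\end{center}

For fixed $M$ the two columns agree up to a constant factor, uniformly in $n$, $\rho$ and $G$. The hard problems in the second row are pseudoconvex and strongly quasiconvex, with a small modulus that depends on the algorithm, so they satisfy every hypothesis of the convergence theorem in \cite{YM}. With exact sections they are easy (Remark \ref{rem:exact}). The lower bound in the first row holds for exact sections too.

Section 2 fixes the oracle model and proves two lemmas. Section 3 describes an algorithm and proves the upper bounds. Section 4 constructs the examples that give the lower bounds.

\section{Preliminaries on quasiconvexity, quasi-solutions and oracles}

We write $B(x,r)$ for the closed Euclidean ball and $P_A$ for the projection onto a closed convex set $A$.

\begin{definition}
A function $\varphi$ on a convex set is called
\begin{itemize}
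\item[(i)] \textbf{quasiconvex} if its sublevel sets are convex;
\item[(ii)] \textbf{semistrictly quasiconvex} if it is quasiconvex and $\varphi(w)<\varphi(v)$ implies $\varphi((1-t)v+tw)<\varphi(v)$ for $0<t<1$;
\item[(iii)] \textbf{strongly quasiconvex} with modulus $\gamma>0$ if, for all $v,w$ and $0\le t\le1$,
\[
\varphi((1-t)v+tw)\le\max\{\varphi(v),\varphi(w)\}-t(1-t)\frac\gamma2\|v-w\|^2;
\]
\item[(iv)] \textbf{pseudoconvex} if it is differentiable and $\langle\nabla\varphi(v),w-v\rangle\ge0$ implies $\varphi(w)\ge\varphi(v)$;
\item[(v)] \textbf{$L$-weakly convex} if $\varphi+\frac L2\|\cdot\|^2$ is convex.
\end{itemize}
\end{definition}

A function with an $L$-Lipschitz gradient is $L$-weakly convex, and so is a finite-valued maximum of such functions.

\begin{definition}
Let $\rho\in(0,\infty]$ and $\eps>0$. A point $x\in C$ is a \textbf{$(\rho,\eps)$-solution} if
\[
f(x,y)+\frac1{2\rho}\|y-x\|^2\ge-\eps\quad\forall y\in C.
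\]
\end{definition}

\begin{definition}
An \textbf{inexact oracle} for $f$ receives a point $x\in C$ and a tolerance $\eta>0$. It returns a function on $\R^n$ that differs from $f(x,\cdot)$ by at most $\eta$ everywhere. The \textbf{exact oracle} returns $f(x,\cdot)$ itself.
\end{definition}

An algorithm knows $C$ and the parameters $G,M,\rho,\eps$. It chooses its points, its tolerances and its output in $C$ as measurable functions of the earlier replies and of a random seed. Only the number of queries is counted, and a small tolerance costs no more than a large one.

A reply supplies approximate values of $f(x,\cdot)$ and approximate global solutions of all its proximal subproblems. It also supplies approximate normal-subgradients of the kind used in quasiconvex minimization \cite{HYS}. Indeed, if $\psi$ is continuous, quasiconvex and within $\eta/2$ of $f(x,\cdot)$, then a hyperplane separating $v$ from $\{\psi<\psi(v)\}$ separates it from $\{f(x,\cdot)<f(x,v)-\eta\}$. So the model covers the algorithm of \cite{YM} with each step made inexact in this sense.

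If $C$ has diameter $D$ and the sections are $L$-weakly convex, we replace $f$ by $f(Dx,Dy)/(LD^2)$. This turns $\rho$ into $\rho L$, divides $\eps$ by $LD^2$, and divides Lipschitz constants by $LD$. From now on $C$ has diameter at most $1$, $\tau$ is given by \eqref{tau}, and $G\ge M\ge1$. We use the following assumptions.
\begin{itemize}
\item[(B0)] $f(\cdot,y)$ is $G$-Lipschitz on $C$ for every $y\in\R^n$, and every section is $M$-Lipschitz on $\R^n$.
\item[(B1)] Every section is quasiconvex and $1$-weakly convex on $\R^n$.
\item[(B2)] Problem (DEP) has a solution $z^*$.
\item[(B3)] Every section is semistrictly quasiconvex on $\R^n$.
\end{itemize}

The first lemma is the observation by which Yen and Muu \cite{YM} show that Minty solutions solve (EP).

\begin{lemma}\label{lem:ray}
Let $\varphi$ be semistrictly quasiconvex and $z=(1-t)v+tw$ with $0<t<1$. If $\varphi(v)\le0=\varphi(z)$, then $\varphi(w)\ge0$.
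\end{lemma}
\begin{proof}
Suppose $\varphi(w)<0$. Then $\varphi(z)<0$, by quasiconvexity if $\varphi(v)<0$ and by semistrictness if $\varphi(v)=0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\varphi:\R^n\to\R$ be $1$-weakly convex and $\zeta>0$. If $\varphi(w)\ge0$ and $\varphi\le\zeta^2/2$ on $B(w,\zeta)$, then
\[
\varphi(y)\ge-\tfrac12\|y-w\|^2-\zeta\|y-w\|\quad\forall y\in\R^n.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be a subgradient of $\varphi+\frac12\|\cdot-w\|^2$ at $w$. Then $\varphi(y)\ge\langle\xi,y-w\rangle-\frac12\|y-w\|^2$ for all $y$. Maximizing over $\|y-w\|=\zeta$ gives $\|\xi\|\le\zeta$, and the claim follows.
\end{proof}

\section{Algorithm and its complexity}

In this section (B0)--(B2) hold, $0<\eps\le1$, and at least one of the following conditions is satisfied:
\begin{equation}\label{cond}
\text{(a) }\ \eps\ge2\tau;\qquad\qquad\text{(b) }\ \text{(B3) holds and }\eps\ge2^{16}GM\tau^{3/2}.
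\end{equation}
Put
\[
\zeta=\frac{\eps^2}{2^{14}GM},\qquad\theta=\frac{\zeta^2}2,\qquad\mu=\frac\theta{4M}.
\]

To \emph{test} a point $x\in C$, query it with tolerance $\theta/8$. Choose an $M$-Lipschitz quasiconvex function $\psi_x$ that vanishes at $x$ and lies within $\theta/8$ of the reply. One exists, since $f(x,\cdot)$ qualifies, and $|\psi_x-f(x,\cdot)|\le\theta/4$. Then compute
\[
y\in\operatorname*{argmin}_{v\in C}\Big\{\psi_x(v)+\frac1{2\rho}\|v-x\|^2\Big\}.
\]
If the minimum is at least $-3\eps/4$, then $x$ is a $(\rho,\eps)$-solution, and we say that it \emph{passes}. Otherwise we call $y$ the \emph{witness} of $x$. Since $1/\rho\ge1-\tau$, the witness satisfies
\begin{equation}\label{wit}
\max\{\psi_x(y),f(x,y)\}\le-\frac{1-\tau}2\|y-x\|^2-\frac\eps2.
\end{equation}

The algorithm is a centre of gravity method \cite{Lev,New}. The idea of obtaining a strict cut from an extragradient step is taken from \cite{AFSZ}. The long step below, and the cut along $z^k-v^k$, are what allow accuracies smaller than $\tau$.

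\begin{algorithm}\label{alg}
\textbf{Initialization:} Set $\Omega_0=C$.

\noindent\textbf{Iteration $k=0,1,\dots$}
\begin{itemize}
\item Test the centre of gravity $x^k$ of $\Omega_k$. If it passes, \textbf{stop}. Otherwise let $y^k$ be its witness.
\item \emph{Short step.} If $\tau\|y^k-x^k\|^2\le\eps/2$, set $z^k=x^k+\frac{\eps}{8G}(y^k-x^k)$.

\emph{Long step.} Otherwise put
\[
r=\sqrt{\frac\eps{2\tau}},\qquad\delta=\frac{r^2}{64G},\qquad A=\Big\{y\in C:\psi_{x^k}(y)\le-\frac{r^2}8\Big\}.
\]
Let $y_1=P_A(x^k)$, and let $y_2$ maximize $-\psi_{x^k}(y)/\|y-x^k\|$ over $A$. With $u_i=(y_i-x^k)/\|y_i-x^k\|$, set
\[
z^k=x^k+\delta u_1+\frac\delta{16}u_2.
\]
\item Test $z^k$. If it passes, \textbf{stop}. Otherwise let $v^k$ be its witness.
\item Let $W=\{y\in C:\psi_{z^k}(y)\le\theta/4\}$ and
\[
g^k=\begin{cases}x^k-P_W(x^k)&\text{if }\psi_{z^k}(x^k)\ge\theta/2,\\ z^k-v^k&\text{otherwise.}\end{cases}
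\]
Set $\Omega_{k+1}=\{y\in\Omega_k:\langle g^k,y-x^k\rangle\le0\}$.
\end{itemize}
\end{algorithm}

\begin{remark}\label{rem:long}
A long step cannot occur under (a). When one occurs, (b) therefore holds, so $\tau\le1/2$. Also $r<\|y^k-x^k\|\le1$, and hence
\begin{equation}\label{sizes}
\eps\le r^2<1,\qquad512M\sqrt\tau\le\delta\le r/64.
\end{equation}
By \eqref{wit}, $y^k\in A$. Thus $A$ is nonempty, compact and convex, and its distance from $x^k$ is at least $r^2/(8M)\ge8\delta$. It follows that $z^k$ is well defined and is a convex combination of $x^k,y_1,y_2$. In particular $z^k\in C$.
\end{remark}

In the next two propositions iteration $k$ does not stop. We omit the index $k$ and write
\[
\varphi=f(z,\cdot),\qquad\widehat\varphi=\varphi+\tfrac12\|\cdot-z\|^2.
\]
The function $\widehat\varphi$ is convex and vanishes at $z$. Our aim is to show that
\begin{equation}\label{margin}
g\ne0\quad\text{and}\quad\langle g,x-z^*\rangle\ge\mu\|g\|.
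\end{equation}

\begin{proposition}\label{prop:short}
\begin{itemize}
\item[(i)] If $\psi_z(x)\ge\theta/2$, then \eqref{margin} holds.
\item[(ii)] After a short step, $\psi_z(x)\ge\theta/2$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Since $f(z,z^*)\le0$, the compact convex set $W$ contains $z^*$. Since $\psi_z$ is $M$-Lipschitz, $\|g\|=\dist(x,W)\ge\mu$. The projection inequality gives $\langle g,x-z^*\rangle\ge\|g\|^2$.

(ii) Let $y$ be the witness of $x$ and $t=\eps/(8G)$. By \eqref{wit}, $f(x,y)+\frac12\|y-x\|^2\le-\eps/4$. As $\|z-x\|\le t$ and $\|y-z\|\le\|y-x\|$, we get $\widehat\varphi(y)\le-\eps/8$. From $0\le(1-t)\widehat\varphi(x)+t\widehat\varphi(y)$ it follows that $\widehat\varphi(x)\ge t\eps/8$. Hence
\[
\varphi(x)\ge\frac{t\eps}8-\frac{t^2}2\ge\frac{\eps^2}{128G}\ge\theta,
\]
and $\psi_z(x)\ge3\theta/4$.
\end{proof}

\begin{proposition}\label{prop:long}
If $\psi_z(x)<\theta/2$, then \eqref{margin} holds.
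\end{proposition}
\begin{proof}
By Proposition \ref{prop:short} the step was long, so (B3) and \eqref{sizes} hold. We have $\varphi(x)\le\theta$ and $\|z-x\|\le2\delta$, and
\begin{equation}\label{close}
|\varphi-\psi_x|\le2G\delta+\theta/4\le r^2/16.
\end{equation}
Let $v$ be the witness of $z$, and put
\[
\ell=\|v-z\|,\qquad u=\frac{v-z}\ell,\qquad\ell_i=\|y_i-x\|,\qquad\lambda=-\frac{\psi_x(y_2)}{\ell_2},\qquad s=\frac{\delta\lambda}{64M}.
\]
Here $\ell>0$ by \eqref{wit}, and $g=-\ell u$. Comparing $y_2$ with the witness of $x$ gives $\lambda\ge r/4$, and clearly $\lambda\le M$. Thus $1\ge s\ge r^3/(2^{14}GM)\ge\zeta$.

\medskip\noindent\textbf{Step 1:} For every $w\in B(z,s)$ with $\varphi(w)\ge0$,
\begin{equation}\label{flat}
\varphi(y)\ge-\tfrac12\|y-w\|^2-2\zeta\quad\forall y\in C.
\end{equation}
By \eqref{close}, $\varphi\le\psi_x/2<0$ on $A$. So the convex set $\{\varphi\le\theta\}$ contains $x$, $y_1$ and the ball $B(y_2,\lambda\ell_2/(2M))$. The point $z$ is a convex combination of $x,y_1,y_2$ in which $y_2$ has weight $\delta/(16\ell_2)$. Hence $\varphi\le\theta$ on $B(z,2s)\supset B(w,\zeta)$. Lemma \ref{lem:flat} gives \eqref{flat}, because $\|y-w\|\le2$.

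\medskip\noindent\textbf{Step 2:} We have $\ell_1\ge r/4-2\delta$, $\ell\ge r$ and $s\ge\sqrt\tau\,\ell$.

Apply \eqref{flat} with $w=z$. For $y=y_1$ it gives $\frac12\|y_1-z\|^2\ge r^2/16-2\zeta\ge r^2/32$, which proves the first bound. For $y=v$, together with \eqref{wit}, it gives $\tau\ell^2/2\ge\eps/2-2\zeta\ge\eps/4$, which is the second.

By \eqref{wit} and \eqref{close}, $\psi_x(v)\le-\ell^2/4+r^2/16\le-3\ell^2/16$. So $v\in A$. Since $\|v-x\|\le\ell+2\delta\le33\ell/32$, the choice of $y_2$ gives $\lambda\ge\ell/8$. The third bound now follows from \eqref{sizes}.

\medskip\noindent\textbf{Step 3:} We have $\langle u,z-x\rangle\ge\delta/8$.

The point $z+ru$ lies on the segment $[z,v]$, and $\widehat\varphi(v)\le\tau\ell^2/2$. By convexity and \eqref{sizes},
\[
\widehat\varphi(z+ru)\le\tau r\ell/2\le r^2/4.
\]
Thus $\varphi(z+ru)\le-r^2/4$, and $z+ru\in A$ by \eqref{close}. Since $y_1=P_A(x)$, we have $\langle u_1,z+ru-x\rangle\ge\ell_1$. Therefore $r\langle u_1,u\rangle\ge r/4-4\delta\ge3r/16$, and
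\[
\langle u,z-x\rangle=\delta\langle u,u_1\rangle+\frac\delta{16}\langle u,u_2\rangle\ge\frac\delta8.
\]

\noindent\textbf{Step 4:} We have $\langle u,z-z^*\rangle\le\sqrt\tau$.

Let $w=z+\sqrt\tau\,\ell\,(z-z^*)$. Then $w\in B(z,s)$ by Step 2, and $\varphi(w)\ge0$ by Lemma \ref{lem:ray}, since $\varphi(z^*)\le0$. From \eqref{flat} with $y=v$ and from \eqref{wit} we obtain $\|v-w\|^2\ge(1-\tau)\ell^2$. After division by $\ell^2$,
\[
1-\tau\le\|u-\sqrt\tau(z-z^*)\|^2\le1-2\sqrt\tau\langle u,z-z^*\rangle+\tau,
\]
which proves the claim.

\medskip
Steps 3 and 4 give $\langle u,z^*-x\rangle\ge\delta/8-\sqrt\tau\ge\delta/16\ge\mu$. This is \eqref{margin}.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (B0)--(B2), $0<\eps\le1$, and one of the two conditions in \eqref{cond}. For every inexact oracle, Algorithm \ref{alg} returns a $(\rho,\eps)$-solution after at most
\[
6n\ln(1/\mu)+2=O\big(n\log(2G/\eps)\big)
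\]
queries, each with tolerance $2^{-32}\eps^4/(GM)^2$. In particular, if $\rho\le1$, this holds for every $\eps\in(0,1]$ and without (B3).
\end{theorem}
\begin{proof}
If $C$ is a point, the first test passes. Otherwise measure volumes in the affine hull of $C$, and suppose that $k$ iterations are completed. By \eqref{margin}, none of the cuts removes a point of $z^*+\mu(C-z^*)$. So $\operatorname{vol}\Omega_k\ge\mu^n\operatorname{vol}C$.

By Gr\"unbaum's theorem \cite{Gru}, a half-space whose boundary passes through the centre of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Hence $\mu^n\le(1-1/e)^k$, and $k\le3n\ln(1/\mu)$. Each iteration makes at most two queries.
\end{proof}

\begin{remark}\label{rem:exact}
With the exact oracle and (B3), condition \eqref{cond} is unnecessary, because the strict separation argument of \cite{AFSZ} adapts directly. Suppose $x,y\in C$ and $f(x,y)<-\eps$. Let $t=\eps/(2G)$ and $z=x+t(y-x)$. Then $f(z,\cdot)<0$ on $B(y,\eps/(2M))$. If $\|v-x\|\le t\eps/(2M)$, then $z=(1-t)v+tw$ for some $w$ in that ball, so $f(z,v)>0$ by Lemma \ref{lem:ray}. Projecting $x$ onto $\{v\in C:f(z,v)\le0\}$ thus gives \eqref{margin} with $\mu=\eps^2/(4GM)$. So $O(n\log(2G/\eps))$ exact queries yield an $(\infty,\eps)$-solution.
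\end{remark}

\section{Examples and lower bounds}

We now show that, for fixed $M$, the conditions \eqref{cond} cannot be weakened by more than a constant factor. Let $n\ge24$ and $\rho\in(1,\infty]$, so that $\tau>0$ and $1/\rho=1-\tau$. The construction has a parameter $\kappa$, equal to $1$ for the quasiconvex example and to $\sqrt\tau$ for the semistrictly quasiconvex one. Put
\begin{equation}\label{params}
m=\lfloor n/2\rfloor,\qquad\eps_*=\tau\min\{1,G\kappa\},\qquad h=(2^{13}\eps/\eps_*)^{1/3}.
\end{equation}
We assume $0<\eps\le2^{-58}\eps_*$, which means $h\le2^{-15}$.

We first need a map whose approximate fixed points lie at the end of a hidden path. This device is due to Hirsch, Papadimitriou and Vavasis \cite{HPV}, and a Euclidean form of it is due to Rubinstein \cite{Rub}. We give a self-contained version that keeps track of $h$.

Let $p_1,p_2,\dots$ be independent and uniform in the unit ball of $\R^m$, and let $p_i=0$ for $i\le0$. Let $\Gamma:\R\to\R^m$ be the piecewise affine curve with $\Gamma(i)=p_i$. It is $2$-Lipschitz. For $i\ge0$ put
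\[
I_i=[p_i,p_{i+1}],\qquad d_i(a)=\dist(a,I_i),\qquad w_i(a)=\max\{0,4h-d_i(a)\}.
\]
Let $\sigma$ equal $2$ on $[0,h]$ and $-2$ on $[2h,\infty)$. Let $\chi$ equal $1$ on $[0,2h]$ and $0$ on $[3h,\infty)$. Both are continuous, and affine on the remaining interval. For an integer $k\ge0$, write $d(a)=\min_{0\le i\le k}d_i(a)$. Define $T_k(a)=0$ if $d(a)\ge4h$, and otherwise
\[
T_k(a)=\chi(d(a))\,\Gamma\big(t(a)+\sigma(d(a))\big),\qquad t(a)=\frac{\sum_{i=0}^kiw_i(a)}{\sum_{i=0}^kw_i(a)}.
\]
Then $\|T_k\|\le1$, the map $T_k$ depends only on $p_1,\dots,p_{k+2}$, and
\begin{equation}\label{local}
T_k(a)=T_K(a)\quad\text{if }k\le K\text{ and }d_j(a)\ge4h\text{ for all }k<j\le K.
\end{equation}
Fix an integer $K\ge2$. We call the path \emph{separated} if
\[
\dist\big(\conv\{0,p_i,p_{i+1}\},I_j\big)>8h\quad\text{whenever }0\le i\le j-2,\ j\le K.
\]

\begin{lemma}\label{lem:prob}
Let $q=8h^{-3}(22h)^m$. For fixed $a$ and $j\ge1$, the probability that $d_j(a)<4h$ is at most $q$. The path is separated with probability at least $1-K^2q$.
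\end{lemma}
\begin{proof}
Take a grid of at most $2/h$ numbers in $[0,1]$ such that every number in $[0,1]$ is within $h/2$ of it. Each point of $I_j$ is within $h$ of a point $(1-\lambda)p_j+\lambda p_{j+1}$ with $\lambda$ in the grid. One of the two coefficients is at least $1/2$. Conditioning on the other vertex and comparing volumes gives
\begin{equation}\label{small}
\Pr\{d_j(a)\le s\}\le(2/h)\big(2(s+h)\big)^m\quad(s>0).
\end{equation}
With $s=4h$ this proves the first claim.

Each point of $\conv\{0,p_i,p_{i+1}\}$ is within $2h$ of one of at most $4/h^2$ points $\lambda'((1-\lambda)p_i+\lambda p_{i+1})$ with $\lambda,\lambda'$ in the grid. For $j\ge i+2$ these points are independent of $I_j$. By \eqref{small} with $s=10h$, the pair $(i,j)$ violates separation with probability at most $q$. There are at most $K^2$ pairs.
\end{proof}

\begin{lemma}\label{lem:path}
If the path is separated, then $T_K$ is $(13/h)$-Lipschitz on $\R^m$. Moreover, $\|T_K(a)-a\|\ge h$ whenever $d_{K-1}(a)\ge4h$ and $d_K(a)\ge4h$.
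\end{lemma}
\begin{proof}
By separation, the indices $i\le K$ with $d_i(a)\le4h$ differ by at most one. Near a point with $d(a)<7h/2$, the function $t$ is therefore constant or has the form $i+w_{i+1}/(w_i+w_{i+1})$, with denominator larger than $h/2$. So $t$ is locally $(2/h)$-Lipschitz there, and $T_K$ has local Lipschitz constant at most $1/h+2(2/h+4/h)=13/h$. On $\{d>3h\}$ the map vanishes. This proves the first claim.

For the second, note that $\|T_K(a)-a\|\ge d(a)$ whenever $T_K(a)$ lies in
\[
P=I_0\cup\dots\cup I_K=\Gamma((-\infty,K+1]).
\]
As $0\in P$, this settles the case $d(a)\ge4h$. Otherwise let $j$ be the least index with $d_j(a)<4h$. Then $j\le K-2$ and $j\le t(a)\le j+1$. We consider three cases.
\begin{itemize}
\item Case 1: $d(a)\le h$. Then $T_K(a)\in I_{j+2}$, which is more than $8h$ away from $I_j$.
\item Case 2: $h<d(a)\le2h$. Then $\chi(d(a))=1$ and $t(a)+\sigma(d(a))\le K+1$, so $T_K(a)\in P$.
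\item Case 3: $2h<d(a)<4h$. If $j\le1$, then $T_K(a)=0\in P$. If $j\ge2$, then $T_K(a)\in\conv\{0,p_{j-2},p_{j-1}\}$, which is more than $8h$ away from $I_j$.
\end{itemize}
In each case $\|T_K(a)-a\|\ge h$.
\end{proof}

\begin{example}\label{ex:one}
Write $x=(a,b)\in\R^m\times\R^{n-m}$ and let
\[
C=\{(a,b):\|a\|\le1/4,\ \|b\|\le1/4\}.
\]
Choose $b^*$ uniformly in the ball $\|b\|\le1/4$, independently of the path. Put
\[
\Delta=h\kappa,\qquad r^2=2^{-8}h^3\min\{1,G\kappa\}=32\eps/\tau,\qquad R=(1-\tau/8)r,
\]
\[
V_k(x)=T_k(a/\Delta)-a/\Delta,\qquad u_k(x)=\Big(\frac{V_k(x)}{\max\{\|V_k(x)\|,h/4\}},\,0\Big).
\]
Write $V=V_K$, $u=u_K$ and $c(x)=x+ru(x)$. With $\pi(s)=\min\{1,\max\{0,s\}\}$, define
\[
\nu(x)=\min\Big\{\frac{4\|V(x)\|}h-1,\ \frac{\|b-b^*\|}h-3\Big\},\qquad\omega=\pi(\nu),\qquad\beta=\pi(\nu-1).
\]
Where $\nu\ge0$ we have $\|u\|=1$ and $\|b-b^*\|\ge3h$. Where $\beta>0$ we have $\omega=1$. Finally let
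\[
\phi(s)=\begin{cases}s^2/2-R^2/4,&0\le s\le R/2,\\-(R-s)^2/2,&R/2\le s\le R,\\0,&s\ge R,\end{cases}
\qquad\quad f_0(x,y)=\beta(x)\,\phi(\|y-c(x)\|).
\]
Each nonzero section is a radial well whose rim passes close to $x$.
\end{example}

\begin{proposition}\label{prop:f0}
Suppose that the path is separated.
\begin{itemize}
\item[(i)] $f_0$ vanishes on the diagonal and satisfies (B0)--(B2) with $M=1$. Its sections have $1$-Lipschitz gradients.
\item[(ii)] If $x\in C$, $\|V(x)\|\ge h$ and $\|b-b^*\|\ge5h$, then $\beta(x)=1$, and some $y\in C$ satisfies
\[
f_0(x,y)+\frac1{2\rho}\|y-x\|^2\le-2\eps.
\]
\end{itemize}
\end{proposition}
\begin{proof}
(i) If $\beta(x)>0$, then $\|x-c(x)\|=r>R$. Thus $f_0(x,x)=0$ for all $x$. The sections are quasiconvex because $\phi$ is nondecreasing. Since $\phi$ is $C^1$ with $|\phi''|\le1$ piecewise and $0\le\phi'(s)\le s$, the function $\phi(\|\cdot\|)$ has a $1$-Lipschitz gradient. It is also $(r/2)$-Lipschitz and bounded in absolute value by $r^2/4$.

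By Lemma \ref{lem:path}, $V$ is $14/(h\Delta)$-Lipschitz. The first component of $u$ is the projection of $4V/h$ onto the unit ball. Hence $u$, $\nu$, $\omega$ and $\beta$ are $J$-Lipschitz with $J=56/(h^3\kappa)$, and $Jr^2\le G/4$. So $f_0(\cdot,y)$ has Lipschitz constant at most
\[
Jr^2/4+(r/2)(1+rJ)\le G.
\]
Since $f_0\le0$, every point of $C$ solves (DEP).

(ii) Here $\nu(x)\ge2$, so $\beta(x)=1$. Take $y=x+(r-R/2)u(x)$. If $\|a\|\le1/8$, then $y\in C$ because $r\le1/8$. If $\|a\|>1/8$, then $\|a/\Delta\|>1+4h$, so $T_K(a/\Delta)=0$ and $u(x)=(-a/\|a\|,0)$. Again $y\in C$. As $\|y-c(x)\|=R/2$,
\[
f_0(x,y)+\frac{1-\tau}2\|y-x\|^2=\frac{r^2}8\Big[(1-\tau)\Big(1+\frac\tau8\Big)^2-\Big(1-\frac\tau8\Big)^2\Big]\le-\frac{\tau r^2}{16}=-2\eps.\qedhere
\]
\end{proof}

The sections of $f_0$ are constant outside their wells, so (B3) fails. We restore it by an arbitrarily small perturbation for which $z^*=(0,b^*)$ is still a Minty solution. By Lemma \ref{lem:ray}, this is possible only if the ray from $z^*$ through $x$ misses the well of $x$ after passing $x$. The choice $\kappa=\sqrt\tau$ guarantees this. Put
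\[
H_x=\conv\big(B(c(x),R)\cup\{z^*\}\big),\qquad Z=\{x\in C:\nu(x)\ge0\}.
\]

\begin{lemma}\label{lem:cone}
If $\kappa=\sqrt\tau$, then $x\notin H_x$ for every $x\in Z$.
\end{lemma}
\begin{proof}
Let $x\in Z$. Then $x\ne z^*$ and $x\notin B(c(x),R)$. If $x\in H_x$, it follows that $x-z^*$ is a positive multiple of a vector $v$ with $\|v-ru(x)\|\le R$. Such a vector satisfies
\[
2r\langle u(x),v\rangle\ge\|v\|^2+r^2-R^2\ge2\|v\|\sqrt{r^2-R^2}.
\]
Since $1-R^2/r^2=\tau/4-\tau^2/64>\tau/9$ and $\|x-z^*\|\ge3h$, we obtain
\[
\langle u(x),x-z^*\rangle>\frac{\sqrt\tau}3\|x-z^*\|\ge\Delta.
\]
The left side equals $\langle V(x),a\rangle/\|V(x)\|$. If $\|a\|\le\Delta$, this is at most $\Delta$. If $\|a\|>\Delta$, it is negative, because $\langle V(x),a\rangle\le\|a\|-\|a\|^2/\Delta$. Both cases give a contradiction.
\end{proof}

\begin{example}\label{ex:two}
Let $\kappa=\sqrt\tau$ and let the path be separated. The Hausdorff distance between $H_x$ and $H_{x'}$ is at most $\|c(x)-c(x')\|$, and $Z$ is compact. By Lemma \ref{lem:cone}, there is $\Lambda>0$ with $\Lambda\dist^2(x,H_x)\ge4$ on $Z$. Define
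\[
Q_x(y)=\omega(x)\big[\|y-c(x)\|^2+\Lambda\dist^2(y,H_x)\big]+(1-\omega(x))\|y-z^*\|^2,
\]
\[
f_1(x,y)=e^{-Q_x(x)}-e^{-Q_x(y)}.
\]
The function $Q_x-\|\cdot\|^2$ is convex, and $\nabla Q_x$ is $(2+2\Lambda)$-Lipschitz. Uniformly in $x\in C$, we have $\|\nabla Q_x(y)\|=O(1+\|y\|)$, and $Q_x(y)\ge(\|y\|-1)^2$ for $\|y\|\ge1$. The map $x\mapsto Q_x(y)$ has Lipschitz constant $O(1+\|y\|^2)$ on $C$. The factor $e^{-Q_x(y)}$ absorbs this polynomial growth. Hence a single finite number $\Lambda'$ bounds $|f_1|$, the Lipschitz constants of $f_1$ in each variable, and the Lipschitz constants of the gradients of its sections. For $0<\alpha<1$ put
\[
f^{(\alpha)}=(1-\alpha)f_0+\frac\alpha{\Lambda'}f_1.
\]
\end{example}

\begin{proposition}\label{prop:falpha}
The bifunction $f^{(\alpha)}$ vanishes on the diagonal and satisfies (B0)--(B3) with $M=1$. Its sections have $1$-Lipschitz gradients, are pseudoconvex on $\R^n$, and are strongly quasiconvex on $C$ with a common modulus. The point $z^*$ solves (DEP) and is the only solution of (EP). On $C\times\R^n$,
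\begin{equation}\label{approx}
|f^{(\alpha)}-f_0|\le2\alpha,\qquad\|\nabla_2f^{(\alpha)}-\nabla_2f_0\|\le2\alpha,
\end{equation}
where $\nabla_2$ is the gradient in the second variable.
\end{proposition}
\begin{proof}
As $f^{(\alpha)}$ is a convex combination of $f_0$ and $f_1/\Lambda'$, the Lipschitz bounds and \eqref{approx} follow from Proposition \ref{prop:f0} and the choice of $\Lambda'$.

If $\beta(x)>0$, then $\omega(x)=1$. In that case $Q_x(y)=\|y-c(x)\|^2$ on $B(c(x),R)$, and both sides exceed $R^2$ elsewhere. Therefore $f_0(x,y)=\beta(x)\phi(\sqrt{Q_x(y)})$ for all $x,y$. Since $f_0(x,x)=0$, we can write
\[
f^{(\alpha)}(x,y)=\Psi_x(Q_x(y))-\Psi_x(Q_x(x)),\qquad\Psi_x(s)=(1-\alpha)\beta(x)\phi(\sqrt s)-\frac\alpha{\Lambda'}e^{-s}.
\]
The function $\Psi_x$ is $C^1$ on $[0,\infty)$, with $\Psi_x'(s)\ge(\alpha/\Lambda')e^{-s}>0$. As $Q_x$ is convex and differentiable, the sections are pseudoconvex and semistrictly quasiconvex. Moreover,
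\[
Q_x((1-t)v+tw)\le\max\{Q_x(v),Q_x(w)\}-t(1-t)\|v-w\|^2.
\]
So the sections are strongly quasiconvex on $C$ with modulus $2(\alpha/\Lambda')e^{-\bar s}$, where $\bar s=\max_{x,y\in C}Q_x(y)$.

For $x\in C$ we have $\|z^*-c(x)\|\le2$, and $\omega$ vanishes on $C\setminus Z$. Hence $Q_x(z^*)\le4\omega(x)\le Q_x(x)$, so $f^{(\alpha)}(x,z^*)\le0$. If $x\ne z^*$, strong quasiconvexity gives $f^{(\alpha)}(x,(x+z^*)/2)<0$, and $x$ does not solve (EP). Finally $Q_{z^*}=\|\cdot-z^*\|^2$, so $z^*$ solves (EP).
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge24$, $\rho\in(1,\infty]$ and $G\ge1$, and let $C$ be the set of Example \ref{ex:one}.
\begin{itemize}
\item[(i)] Let $\eps_*=\min\{\tau,G\tau^{3/2}\}$ and $0<\eps\le2^{-58}\eps_*$. Consider any randomized algorithm that makes at most
\[
(\eps_*/\eps)^{n/50}
\]
queries, with positive tolerances of its own choice. There are a bifunction satisfying (B0)--(B3) with $M=1$, and an inexact oracle for it, such that the output is not a $(\rho,\eps)$-solution with probability at least $3/4$.

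The sections can be taken pseudoconvex, strongly quasiconvex on $C$ with a modulus depending on the algorithm, and with $1$-Lipschitz gradients. The replies can be taken to approximate these gradients to the requested tolerance as well.
\item[(ii)] Let $0<\eps\le2^{-58}\tau$. For any randomized algorithm that makes at most $(\tau/\eps)^{n/50}$ queries to the exact oracle, there is a bifunction satisfying (B0)--(B2) with $M=1$ such that the output is not a $(\rho,\eps)$-solution with probability at least $3/4$.
\end{itemize}
\end{theorem}
\begin{proof}
Use \eqref{params} with $\kappa=\sqrt\tau$ in (i), and with $\kappa=1$, so that $\eps_*=\tau$, in (ii). Let $N=\lfloor(\eps_*/\eps)^{n/50}\rfloor\ge1$ and $K=2N+4\le6N$. Since $\eps_*/\eps\ge2^{58}$, we have $h^{-1}\ge(\eps_*/\eps)^{1/4}$. Together with $m\ge12n/25$, this gives
\begin{equation}\label{N}
N\le h^{-m/6}.
\end{equation}
We may assume that, whatever the replies, the algorithm queries exactly $N$ points $x^1,\dots,x^N$ and outputs a point $x^{N+1}\in C$. Write $x^i=(a^i,b^i)$. We reveal the path a few segments at a time, as is usual for randomized chain constructions (see e.g.\ \cite{CDHS}).

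\medskip\noindent\textbf{Step 1:} A simulated run does not get ahead of the revealed part of the path.

Answer the $i$th query with the function
\begin{equation}\label{reply}
y\mapsto\phi\big(\|y-x^i-ru_{2i}(x^i)\|\big).
\end{equation}
In this run $x^i$ depends only on the seed and on $p_1,\dots,p_{2i}$. It is independent of $b^*$, and of $I_j$ for $j>2i$. Let $F$ be the event that the path is separated and that, for $i=1,\dots,N+1$,
\[
\|b^i-b^*\|\ge5h\qquad\text{and}\qquad d_j(a^i/\Delta)\ge4h\quad\text{for all }2i<j\le K.
\]
For each $i$, the first inequality fails with probability at most $(20h)^{n-m}\le q$. By Lemma \ref{lem:prob},
\[
1-\Pr(F)\le K^2q+(N+1)(K+1)q\le2K^2q\le576N^2h^{-3}(22h)^m.
\]
Since $h\le2^{-15}$, we have $22\le h^{-1/3}$ and $576\le h^{-1}/8$. Using $m\ge12$ and \eqref{N}, we get
\[
1-\Pr(F)\le\tfrac18N^2h^{2m/3-4}\le\tfrac18N^2h^{m/3}\le\tfrac18.
\]

\noindent\textbf{Step 2:} On $F$, the simulated run is an unsuccessful run on $f_0$.

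For $i\le N+1$, both $K-1$ and $K$ exceed $2i$. On $F$, Lemma \ref{lem:path} therefore gives $\|V(x^i)\|\ge h$, and \eqref{local} gives $u_{2i}(x^i)=u(x^i)$. By Proposition \ref{prop:f0}(ii), each reply \eqref{reply} equals $f_0(x^i,\cdot)$, and
\begin{equation}\label{fail}
\min_{y\in C}\Big\{f_0(x^{N+1},y)+\frac1{2\rho}\|y-x^{N+1}\|^2\Big\}\le-2\eps.
\end{equation}
By Fubini's theorem, we can fix the path and $b^*$ so that $F$ has probability at least $3/4$ over the seed. This path is necessarily separated, and (ii) follows.

\medskip\noindent\textbf{Step 3:} We prove (i).

Return to the random path and the random $b^*$. The tolerances $\eta_1,\dots,\eta_N$ requested in the simulated run are positive random variables. So there is a number $\alpha\in(0,\eps/4]$ with $\Pr\{\min_i\eta_i<2\alpha\}\le1/8$. Fix the path and $b^*$ so that the event
\[
F'=F\cap\{\textstyle\min_i\eta_i\ge2\alpha\}
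\]
has probability at least $3/4$ over the seed. This path is separated, so $f^{(\alpha)}$ is defined and has the properties in Proposition \ref{prop:falpha}.

Let the oracle answer $(x,\eta)$ with $f_0(x,\cdot)$ if $\eta\ge2\alpha$, and with $f^{(\alpha)}(x,\cdot)$ otherwise. By \eqref{approx}, it is an inexact oracle for $f^{(\alpha)}$, for gradients as well as values. On $F'$ the run with this oracle coincides with the simulated run. By \eqref{approx} and \eqref{fail}, the minimum in \eqref{fail} with $f^{(\alpha)}$ in place of $f_0$ is at most $-2\eps+2\alpha<-\eps$. Hence the output is not a $(\rho,\eps)$-solution.
\end{proof}

\begin{remark}
(i) Under (B0) and (B1), problem (EP) has a solution by Fan's theorem. Every point of $C$ within $\eps/(2G)$ of it passes the test of Section 3, so testing a net of at most $(1+4G/\eps)^n$ points always succeeds. For fixed $\rho>1$, $G$ and $M$, for $n\ge24$ and for small $\eps$, the logarithm of the optimal number of inexact queries under (B0)--(B3) is therefore $\Theta(n\log(1/\eps))$.

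(ii) Theorem \ref{thm:lower} does not contradict the convergence theorem of \cite{YM}, which is asymptotic and uses exact normal-subgradients. The bifunctions $f^{(\alpha)}$ satisfy its hypotheses, and by Remark \ref{rem:exact} they can be solved to accuracy $\eps$ with $O(n\log(2G/\eps))$ exact queries. The theorem shows that no choice of positive tolerances can replace exactness on this class.

(iii) The upper bound counts queries only, and not the cost of centres of gravity or of subproblems. We have not optimized the constants, and the factor $M$ in \eqref{cond} is not claimed to be sharp.
\end{remark}

\section*{Conclusion}

We have determined which quasi-solutions can be computed with few inexact queries, for Lipschitz equilibrium problems that have a Minty solution and semistrictly quasiconvex, $L$-weakly convex sections. For $\rho\le1/L$, a number of queries linear in the dimension and logarithmic in the inverse accuracy suffices. For every larger $\rho$, including the original problem $\rho=\infty$, sufficiently high accuracy requires exponentially many queries. With the normalized Lipschitz bounds fixed, the change occurs at an accuracy of order $\tau^{3/2}$, where $\tau=1-1/(\rho L)$. If the sections are only quasiconvex, it occurs at order $\tau$.

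\begin{thebibliography}{99}

\bibitem{AFSZ} Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432

\bibitem{Bab} Babichenko, Y.: Query complexity of approximate Nash equilibria. arXiv:1306.6686

\bibitem{BCCH} Bernasconi, M., Castiglioni, M., Celli, A., Hollender, A.: Min-max optimization requires exponentially many queries. arXiv:2605.13806

\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71--120 (2020)

\bibitem{DHF} Deng, L., Hu, R., Fang, Y.: A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022

\bibitem{DP} Despr\'es, L.M., Pischke, N.: On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563

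\bibitem{Fan} Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103--113. Academic Press, New York (1972)

\bibitem{GLM} Grad, S.-M., Lara, F., Marcavillaca, R.T.: Strongly quasiconvex functions: what we know (so far). arXiv:2410.23055

\bibitem{Gru} Gr\"unbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10, 1257--1261 (1960)

\bibitem{HPV} Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5, 379--416 (1989)

\bibitem{HYS} Hu, Y., Yang, X., Sim, C.-K.: Inexact subgradient methods for quasi-convex optimization problems. Eur. J. Oper. Res. 240, 315--327 (2015)

\bibitem{IL} Iusem, A., Lara, F.: Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems. J. Optim. Theory Appl. 193, 443--461 (2022)

\bibitem{Lev} Levin, A.Yu.: On an algorithm for the minimization of convex functions. Soviet Math. Dokl. 6, 286--290 (1965)

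\bibitem{New} Newman, D.J.: Location of the maximum on unimodal surfaces. J. ACM 12, 395--398 (1965)

\bibitem{Rub} Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550

\bibitem{YM20} Yen, L.H., Muu, L.D.: A subgradient method for equilibrium problems involving quasiconvex bifunctions. arXiv:1911.00181

\bibitem{YM} Yen, L.H., Muu, L.D.: An extragradient algorithm for quasiconvex equilibrium problems without monotonicity. arXiv:2112.03483

\end{thebibliography}

\end{document}
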